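# ADDITIVE OR HARD: A DICHOTOMY FOR PEAK-COST AND OTHER RECURSIVE SAFETY CRITICS UNDER STATIONARY POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe reinforcement learning often replaces the cumulative cost of a constrained MDP (CMDP) by another safety critic, such as the peak-cost value, while keeping stationary policies on the original state space. We classify the critics for which this is tractable. We consider finite MDPs and recursions $Q_c=\psi(c,\mathbb E V_c)$ with $\psi$ continuous, monotone, contractive and mildly nondegenerate. If $\psi$ is additive with the discount factor of the reward, the problem is a CMDP. For **every** other such $\psi$, four things go wrong, at an accuracy that depends only on $\psi$ and the discount. The max-surrogate has spurious local minima. Bicriteria approximation is NP-hard. Finding a rest point of the actor is PPAD-hard. Natural actor–critic with exact critics and a fixed multiplier can cycle forever.

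For the peak-cost critic, PPAD-hardness holds even with deterministic dynamics and binary costs, and the exact tabular form of the RP-CRL algorithm can cycle from a safe start. Even with an additive critic, rest points become PPAD-hard under a smooth trade-off with nonconstant exchange rate, under state-wise multipliers, or when reward and cost have separate worst-case models.

## 1 INTRODUCTION

Many safe reinforcement learning algorithms train two critics, one for reward and one for safety, and let an actor trade them off. If the safety critic is a discounted sum of costs, the problem is a CMDP and its theory is well understood (Altman, 1999). A sum is often the wrong model of safety, so other critics have been substituted. Examples are the peak-cost value (Fisac et al., 2019; Yu et al., 2022), the probability of failure (Thananjeyan et al., 2021), and worst-case values (Ganguly et al., 2026). The policy is usually kept stationary, to avoid augmenting the state.

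Anonymous (2027) studies this approach for the robust peak-cost problem, where strong duality fails (Mukhopadhyay et al., 2026). That work minimizes the maximum of a scaled reward term and the constraint violation. It shows that a proximal method reaches a stationary point safely, and that the point is globally optimal under nondegeneracy and coverage conditions. Two questions remain. The first, which it names as its main open problem, is whether spurious stationary points occur where both terms are active. The second is whether its implemented algorithm, RP-CRL, has any comparable guarantee. RP-CRL follows the advantage function of the active term rather than taking proximal steps.

We answer both, and show that the answers do not depend on the particular form of the peak-cost recursion.

**Our contributions.**

- We prove a dichotomy for all critics satisfying Assumption 1, over stationary policies in finite MDPs. Additive critics give a CMDP. Every other critic has spurious local minima, NP-hard approximation, PPAD-hard rest points and cycling dynamics (Theorems 1 and 2). The spurious minima lie where both terms are active.
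- We show that three other common departures from the Lagrangian method make rest points PPAD-hard even for additive critics. They are separate worst-case models, smooth trade-offs with a nonconstant exchange rate, and state-wise multipliers (Corollary 1 and Theorem 3).
- For the peak-cost critic we give deterministic instances with binary costs and explicit constants. Their optimal policies are obvious, yet their rest points are PPAD-hard to find. On one of them, tabular RP-CRL with exact critics fails to converge from an open set of safe policies (Theorem 4).

## 2 RELATED WORK

**Hardness of Stationary Policies.** NP-hardness is known for several individual models. These include constraints with several discount factors (Feinberg, 2000) and constraints on subprocesses (Gan & Mandal, 2026). Kitamura et al. (2026) give spurious minima and NP-hardness for robust MDPs with non-rectangular uncertainty. These are the closest precedents for Theorem 2(a,b), which treats every non-additive recursion at once and needs no model uncertainty. History-dependent policies escape hardness in related models (Zhang et al., 2022; McMahan, 2024; Gan & Mandal, 2026). Our results do not apply to such policies.

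**Equilibria and Non-Gradient Updates.** Nota & Thomas (2020) showed that a commonly implemented actor update is not a gradient. Our rest points are equilibria among the decisions at different states, in the spirit of Strotz (1955). Stationary equilibria of general-sum stochastic games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). We borrow from those works the idea of building gates from states that transition to their inputs, and we reduce from Pure-Circuit (Deligkas et al., 2022). In our setting there is a single agent, and the conflict between states is created by the critic. Our cycling example is a longer version of the matching-pennies ring of Jordan (1993).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**MDPs and Safety Critics.** Fix a rational $\gamma\in(0,1)$. A finite MDP has a kernel $P$, a loss (negative reward) $\ell\in[0,1]$, a cost $c\in[0,1]$, and an initial distribution $d_0$ with support $\mathcal S_0$. Policies are stationary and randomized. The critics of $\pi$ solve

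$$Q_r=(1-\gamma)\ell+\gamma PV_r,\qquad Q_c=\psi(c,PV_c),\qquad V_j(s)=\langle\pi(\cdot|s),Q_j(s,\cdot)\rangle\quad(j=r,c). \tag{1}$$

The factor $1-\gamma$ places both critics in $[0,1]$.

**Assumption 1.** *The map $\psi:[0,1]^2\to[0,1]$ is continuous. In its second argument it is nondecreasing and Lipschitz with a constant below 1. Moreover $\psi(0,0)=0$, $\psi(1,1)=1$, $0<\psi<1$ on $(0,1)^2$, and $\psi(0,\cdot)$ is strictly increasing.*

By contraction, the critics are unique and continuous in $\pi$. We call $\psi$ **additive** if $\psi(c,v)=\psi(c,0)+\gamma v$ for all $c,v$. The following critics satisfy Assumption 1 and are not additive:

- the peak-cost critic, $\psi(c,v)=(1-\gamma)c+\gamma\max\{c,v\}$;
- the failure-probability critic, $\psi(c,v)=c+(1-c)\gamma v$;
- a cumulative cost with its own discount, $\psi(c,v)=(1-\gamma_c)c+\gamma_cv$ with $\gamma_c\in(0,1)\setminus\{\gamma\}$.

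**The Constrained Problem.** Let $J(\pi)=\mathbb E_{d_0}V_r$ and $W(\pi)=\max_{s\in\mathcal S_0}V_c(s)-b$. The problem and its surrogate are

$$J^\star=\min\{J(\pi):W(\pi)\le0\},\qquad F_\beta(\pi)=\max\{J(\pi)/\beta,\ W(\pi)\}. \tag{2}$$

**Actors and Rest Points.** For $\alpha\in[0,1]$ write $Q^\alpha=\alpha Q_r+(1-\alpha)Q_c$. The exact tabular form of a KL-regularized actor step is

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(-\eta_kQ^{\alpha_k}(s,a)\big), \tag{3}$$

where the critics are those of $\pi_k$. A Lagrangian method uses $\alpha=1/(1+\lambda)$. By **tabular RP-CRL** we mean (3) with $\alpha_k=1$ if $J(\pi_k)/\beta>W(\pi_k)$, and $\alpha_k=0$ otherwise.

**Definition 1.** *A pair $(\pi,\alpha)$ is an $\epsilon$-rest point if*

- *(R1) $\langle\pi(\cdot|s),Q^\alpha(s,\cdot)\rangle\le\min_aQ^\alpha(s,a)+\epsilon$ at every state $s$;*
- *(R2) $W(\pi)\ge\epsilon$ implies $\alpha\le1/3$, and $W(\pi)\le-\epsilon$ implies $\alpha\ge2/3$.*

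Condition (R1) says that the actor sees little left to improve. Condition (R2) is a deliberately weak form of complementary slackness, so that it covers both multiplier updates and switching rules. Neither condition asks for optimality.

**Proposition 1.** *Under Assumption 1, an $\epsilon$-rest point exists for every $\epsilon>0$. Suppose that tabular RP-CRL starts with full support, that $\sum_k\eta_k=\infty$, and that $\pi_k\to\pi$. Then for some $\alpha$, the pair $(\pi,\alpha)$ is an $\epsilon$-rest point for every $\epsilon>1/\beta$.*

The proof is in Appendix A.

## 4 THE DICHOTOMY

The tractable side collects classical facts (Appendix A).

**Theorem 1** (Additive critics)**.** *Let $\psi$ satisfy Assumption 1 and be additive. Suppose there is one initial state and that the data, including the numbers $\psi(c(s,a),0)$, are given as rationals.*

*(a) A local minimizer of $F_\beta$ that visits every state with more than one action is a global minimizer.*

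*(b) Problem (2) is solvable in polynomial time.*

*(c) A pair that is an $\epsilon$-rest point for every $\epsilon>0$ is computable in polynomial time.*

*(d) For constant $\alpha$ and $\eta>0$ and a full-support start, the iterates of (3) eventually satisfy (R1) for each $\epsilon>0$.*

Our main result is that all four properties fail for every other critic, with (b) and (c) replaced by hardness.

**Theorem 2** (Non-additive critics)**.** *Let $\psi$ satisfy Assumption 1 and not be additive. There is a constant $\epsilon=\epsilon(\psi,\gamma)>0$ such that:*

*(a) There is an MDP on which, for all sufficiently large $\beta$, $F_\beta$ has a non-global local minimizer with $J/\beta=W$ and $J\ge J^\star+\epsilon$.*

*(b) Given an MDP and a rational $j$, it is NP-hard to distinguish the case that some policy has $W\le0$ and $J\le j$ from the case that no policy has $W\le\epsilon$ and $J\le j+\epsilon$.*

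*(c) Finding an $\epsilon$-rest point is PPAD-hard.*

*(d) There are an MDP and a nonempty open set of initial policies such that, for $\alpha_k\equiv1/2$ and any $\eta_k\in(0,1]$, no iterate of (3) satisfies (R1). If $\sum_k\eta_k=\infty$, the iterates do not converge.*

*All these MDPs have one initial state and at most two actions per state. Under every policy, each state with two actions has normalized discounted occupancy at least $\gamma(1-\gamma)/(10|\mathcal S|)$.*

The proof is in Appendix C. Its idea is as follows. Consider a state that is indifferent between a safer and a more rewarding action. Switching between them leaves $V_r+V_c$ unchanged. An additive critic passes both components to predecessors with the same factor $\gamma$, so predecessors are indifferent too. A non-additive critic has a point at which the two factors differ. A predecessor operating at that point detects the switch and can respond with a switch of its own. This gives a logic gate.

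**Remark 1** (Consequences for the peak-cost problem)**.** Part (a) shows that gradient domination does not extend to points where both terms of $F_\beta$ are active. By part (b), no other polynomial-time method over stationary policies has an unconditional global guarantee, unless P = NP. Part (c) separates the proximal method from the actor. The true gradient of the peak-cost value weights states by a killed occupancy (Anonymous, 2027, Lemmas 2 and 3), whereas the actor gives both critics the same state weights. Approximate stationary points of $F_\beta$ are reached in polynomially many proximal steps, but approximate rest points are PPAD-hard to find.

**Robust Critics.** In the robust problem, each of $PV_r$ and $PV_c$ in (1) is replaced by its own maximum over an $(s,a)$-rectangular set. Theorem 2 applies to it, since the set may be a singleton. Robustness also causes hardness by itself.

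**Corollary 1.** *Let $\psi$ satisfy Assumption 1 and be additive, and fix a rational $\rho\in(0,1)$. Parts (a)–(d) of Theorem 2 hold for robust critics, with $\epsilon$ depending also on $\rho$. The rectangular sets used keep every transition probability within a factor $1\pm\rho$ of its nominal value.*

**Other Ways to Combine the Critics.** A *score* is a $C^1$ function $\phi(q_r,q_c)$ on $[0,1]^2$ with positive partial derivatives. Its *exchange rate* is $\partial_c\phi/\partial_r\phi$. An *$\epsilon$-rest point for $\phi$* is a policy satisfying (R1) with $\phi(Q_r,Q_c)$ in place of $Q^\alpha$.

State-wise multipliers (Ma et al., 2021; Yu et al., 2022) vanish at strictly safe states and diverge at unsafe ones. Accordingly, a *state-wise $\epsilon$-rest point* satisfies (R1) with a weight $\alpha(s)$ at each state, where $\alpha(s)\le\epsilon$ if $V_c(s)\ge b+\epsilon$, and $\alpha(s)\ge1-\epsilon$ if $V_c(s)\le b-\epsilon$.

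**Theorem 3.** *Let $\psi$ satisfy Assumption 1.*

*(a) Let $\phi$ be a score. Unless $\psi$ is additive and the exchange rate of $\phi$ is constant, finding an $\epsilon$-rest point for $\phi$ is PPAD-hard for some $\epsilon(\psi,\phi,\gamma)>0$.*

*(b) Finding a state-wise $\epsilon$-rest point is PPAD-hard for some $\epsilon(\psi,\gamma)>0$, even if $\psi$ is additive.*

The exception in (a) is exactly the Lagrangian of a CMDP. There $\phi$ is an increasing function of $q_r+\lambda q_c$, and any policy that is optimal at every state of the scalarized MDP is a rest point.

## 5 THE PEAK-COST ACTOR–CRITIC ON DETERMINISTIC SYSTEMS

The peak-cost recursion was designed for deterministic dynamics. The obstruction for the actor persists there.

**Theorem 4.** *Let $\psi$ be the peak-cost critic, $b=1/2$ and $\epsilon=\gamma^2/32000$. Consider deterministic MDPs with costs in $\{0,1\}$, at most two actions per state, and several initial states.*

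*(a) Finding an $\epsilon$-rest point is PPAD-hard, even when an optimal policy for (2) is supplied.*

*(b) There are such an MDP and a nonempty open set of strictly feasible initial policies with the following properties. For all $\beta\ge4$ and $\eta_k\in(0,1]$, no iterate of tabular RP-CRL is an $\epsilon$-rest point for any $\alpha$. Every iterate with $W\le\epsilon$ has $J\ge J^\star+\gamma/224$. If $\sum_k\eta_k=\infty$, the iterates do not converge.*

The proof is in Appendix D. Part (b) needs no complexity assumption.

## 6 CONCLUSION AND FUTURE WORK

Among the critics satisfying Assumption 1, the additive ones are the only ones for which stationary policies retain the landscape and convergence properties of a CMDP. Unless P = NP, they are also the only ones for which approximate planning takes polynomial time. A general global guarantee for the peak-cost problem must therefore use policies with memory or restrict the MDPs.

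These are worst-case results with exact critics and small accuracy constants. They do not predict the behaviour of clipped neural implementations on particular benchmarks. It remains open which natural classes of dynamics exclude our gates, and how much entropy regularization is needed to do so.

## A PROOFS OF PROPOSITION 1 AND THEOREM 1

*Proof of Proposition 1.* Project $(\pi-Q^\alpha,\ \alpha-W)$ onto the product of the action simplices and $[0,1]$. This map is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point, $\pi$ is greedy for $Q^\alpha$, $W>0$ forces $\alpha=0$, and $W<0$ forces $\alpha=1$.

For the second claim, let $T_k=\sum_{i<k}\eta_i$. Pass to a subsequence along which $T_k^{-1}\sum_{i<k}\eta_i\alpha_i\to\alpha$. With the critics of the limit $\pi$, along this subsequence

$$\log\frac{\pi_k(a|s)}{\pi_k(a'|s)}=-T_k\big(Q^\alpha(s,a)-Q^\alpha(s,a')+o(1)\big).$$

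Hence $\pi$ gives zero probability to non-greedy actions. If $W(\pi)>1/\beta$, then $\alpha_k=0$ eventually, so $\alpha=0$. If $W(\pi)<0$, then $\alpha_k=1$ eventually, so $\alpha=1$. □

*Proof of Theorem 1.* Both $J$ and $W$ are affine in the occupancy measure, and occupancy measures form a polytope (Altman, 1999). Linear programming gives (b).

For (a), join the occupancy of the local minimizer $\pi$ to that of a global minimizer by a segment. Since $\pi$ visits every state with a choice, the start of the segment is realized by policies converging to $\pi$. As $F_\beta$ is convex along the segment, $\pi$ is a global minimizer.

For (c), if the linear program is infeasible, take $\alpha=0$ and a policy minimizing $V_c$ at every state. Otherwise take an optimal occupancy, an optimal multiplier $\lambda$, and $\alpha=1/(1+\lambda)$. By complementary slackness, (R2) holds and the policy is greedy at visited states for the optimal action-values of the scalarized MDP. Making it greedy at unvisited states gives (R1) without changing $W$.

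For (d), iteration (3) is natural policy gradient on the scalarized MDP. With a constant step and a full-support start, its values converge to the optimal values at every state (Xiao, 2022). This implies (R1) eventually. □

## B TWO LEMMAS ON INVERTERS

An *inverter network* has variables $x_i\in[0,1]$. Each variable has two inputs $j(i),k(i)$, possibly equal, and a threshold $\theta_i\in\{\frac14,\frac12,\frac34\}$. A *solution* satisfies, for every $i$,

$$\tfrac12(x_j+x_k)\le\theta_i-\tfrac18\ \Rightarrow\ x_i\ge\tfrac78,\qquad \min\{x_j,x_k\}\ge\theta_i+\tfrac18\ \Rightarrow\ x_i\le\tfrac18. \tag{4}$$

**Lemma 1.** *Finding a solution of an inverter network is PPAD-hard.*

*Proof.* In Pure-Circuit, each variable takes a value in $\{0,1,\bot\}$ and is the output of exactly one gate. A NOR gate must output 1 if both inputs are 0, and 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$. Finding a satisfying assignment is PPAD-complete (Deligkas et al., 2022). By exchanging 0 and 1, we may use NAND in place of NOR.

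Read $x\le1/8$ as 0, $x\ge7/8$ as 1, and other values as $\bot$. A variable with threshold $3/4$ is then a NAND gate. With equal inputs it is a NOT gate.

To purify $u$, introduce $v',w'$ with both inputs $u$ and thresholds $1/4,3/4$. If $u$ reads 0 or 1, both read its negation. In all cases $x_u\ge3/8$ or $x_u\le5/8$, so at least one of them reads 0 or 1. Apply NOT to each. □

The *ring* is the network on $\mathbb Z_7$ in which $i$ has both inputs $i-1$ and threshold $1/2$. Since 7 is odd, following (4) around the ring shows that **no solution of the ring has a coordinate $x_i\ge5/8$**.

**Lemma 2.** *Let $Y_i(k)$, $i\in\mathbb Z_7$, be real sequences and let $h_k\in[0,1]$. Suppose that:*

- *each $Y_i$ moves by at most $h_k$ in step $k$;*
- *if $|Y_{i-1}(k)|\ge4$, then $Y_i$ moves by at least $h_k/2$ in the direction opposite to the sign of $Y_{i-1}(k)$;*
- *$(-1)^iY_i(0)\ge24$ for $i=0,\dots,6$.*

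*Then at every time at least three coordinates are at least 4. If $\sum_kh_k=\infty$, every coordinate is at least 4 infinitely often and at most $-4$ infinitely often.*

*Proof.* Measure duration by $\sum h_k$. *Phase $i$* starts in a configuration where all $|Y_j|\ge4$, $Y_jY_{j-1}<0$ for all $j\ne i$, and $|Y_{i+1}|\ge24$. It ends when $Y_i$ first has the opposite sign and magnitude at least 4. Phase 0 starts at time 0.

By induction on the steps of phase $i$, the following hold.

- Each $Y_j$ with $j\notin\{i,i+1\}$ moves away from zero at speed at least $1/2$.
- $Y_i$ moves toward its new sign at speed at least $1/2$. So the steps that begin with $|Y_i|<4$ have total duration at most $16+1$.
- $Y_{i+1}$ can approach zero only in those steps. So it keeps its sign and magnitude at least 7.

A completed phase has duration at least 8, and so adds at least 4 to $|Y_j|$ for $j\notin\{i,i+1\}$. Consider $Y_{i+2}$ at the end of phase $i$. Either it has only moved away from zero since time 0, or it has done so during the five phases since its own. In both cases $|Y_{i+2}|\ge24$, so phase $i+1$ starts.

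Throughout phase $i$, the six coordinates other than $Y_i$ alternate in sign and have magnitude at least 4. If $\sum h_k=\infty$, every phase ends. □

## C PROOFS OF THE DICHOTOMY RESULTS

### C.1 A common template and notation

Write $V=(V_r,V_c)$, and $V(\mu)$ for its mean under a distribution $\mu$ on states. Call $(Q_r,Q_c)(s,a)$ the *value of the action*. All $O(\cdot)$ and $o(\cdot)$ terms refer to a parameter $p\to0$. They are uniform over policies and over the size of the instance. We always fix $p$ first and $\epsilon$ afterwards.

**Constant actions.** Include four absorbing states with $(\ell,c)\in\{0,1\}^2$. By Assumption 1, each has $V=(\ell,c)$. So every point of $[0,1]^2$ is the mean value of a *lottery* over these states.

Given $y\in[0,1]^2$, choose $t$ with $\psi(t,t)=y_c$. The action with loss $y_r$, cost $t$ and successor lottery $(y_r,t)$ has value $y$ under every policy.

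**Probes.** An *operating point* is a triple $(r,c,v)$ such that $0<v<1$, $\psi(c,\cdot)$ has a derivative $\kappa$ at $v$, and $y=(r,\psi(c,v))\in(0,1)^2$. A *probe of $\mu$* is an action with loss $r$ and cost $c$. It moves to $\mu$ with probability $p$, and to the lottery $(r,v)$ otherwise. Its value is

$$y+p\nu+pKV(\mu)+o(p),\qquad K=\operatorname{diag}(\kappa_r,\kappa_c), \tag{5}$$

where $\kappa_r=\gamma$, $\kappa_c=\kappa$ and $\nu=-K(r,v)$.

**Lemma 3.** *A non-additive $\psi$ has an operating point with $\kappa_c\ne\kappa_r$.*

*Proof.* Each $\psi(c,\cdot)$ is Lipschitz, so it is the integral of its almost-everywhere derivative. If this derivative equalled $\gamma$ wherever it exists in $(0,1)^2$, then $\psi(c,v)=\psi(c,0)+\gamma v$ for $c\in(0,1)$. By continuity $\psi$ would be additive. Take a point where the derivative differs from $\gamma$, and $r=1/2$. □

The proof of Theorem 2 uses probes only through (5), with $y\in(0,1)^2$ and $\kappa_r\ne\kappa_c$. Choose $d$ so that $y\pm(d,-d)\in(0,1)^2$ and

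$$\sigma:=(\kappa_c-\kappa_r)d>0.$$

Put $e=(d,-d)$, $\Lambda(q)=q_r+q_c$ and $\bar\nu=\Lambda(\nu+Ky)$. Then $\Lambda(e)=0$ and $\Lambda(Ke)=-\sigma$. Every probe has value $y+O(p)$, and

$$V(\mu)=y+xe+O(p)\quad\Longrightarrow\quad\Lambda(\text{probe of }\mu)=\Lambda(y)+p(\bar\nu-\sigma x)+o(p). \tag{6}$$

**The frame.** Each instance has $N$ *working states*. All their actions have value $y+O(p)$ or $y+e+O(p)$.

There is also a *balancing state*, with constant actions 0 and 1 of values $y$ and $y+(|d|,-|d|)$. Let $x_*$ be the probability of its action 1.

The initial state has one action, with zero loss and cost. It moves to the balancing state with probability $0.9$, and to a uniformly random working state otherwise. This gives the occupancy bound in Theorem 2.

Let $\bar V$ be the mean value of the successor of the initial state. Set $m=y_c-0.45|d|$ and $b=\psi(0,m)$. For small $p$,

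$$J=\gamma\bar V_r,\qquad W=\psi(0,\bar V_c)-\psi(0,m),\qquad \bar V_c=m+0.9|d|\big(\tfrac12-x_*\big)+\xi,\quad|\xi|\le|d|/8. \tag{7}$$

Neither $\xi$ nor $\Lambda(\bar V)$ depends on $x_*$. Varying $x_*$ therefore moves $\bar V_c$ over an interval containing $m\pm|d|/4$, with $\Lambda(\bar V)$ fixed.

Since $\psi(0,\cdot)$ is strictly increasing, $W\le t$ implies $\bar V_c\le m+\omega(t)$, where $\omega(t)\to0$ as $t\downarrow0$. Consequently

$$J^\star=\gamma\big(\min_\pi\Lambda(\bar V)-m\big),\qquad W\le t\ \Rightarrow\ J\ge\gamma\big(\Lambda(\bar V)-m-\omega(t)\big). \tag{8}$$

**Rational data.** Apart from the uniform distribution on working states, each reduction uses a finite list of real parameters that does not depend on the instance. The critics are contractions and $\psi$ is uniformly continuous. So rounding this list to rationals changes all values by an arbitrarily small amount, uniformly over instances and policies.

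For fine enough rounding, an $\epsilon/2$-rest point of the rounded instance is an $\epsilon$-rest point of the original. For part (b), raise $b$ and $j$ slightly to rationals that absorb the rounding error, and halve $\epsilon$. We may thus work with real parameters.

### C.2 Proof of Theorem 2(a) and (b)

Take a graph with edge set $E$ and vertex prices $\tau_u\in[0,1]$. The working states are its vertices and edges.

- Vertex $u$ has constant actions of values $y$ and $y+e+p(\sigma\tau_u,0)$. Let $x_u$ be the probability of the second.
- Edge $f$ has two actions, each a probe of one endpoint.

By (6),

$$\Lambda(\bar V)=C+\frac{p\sigma}{10N}G(\pi)+o(p),\qquad G(\pi)=\sum_u\tau_ux_u+\sum_{f\in E}\Big(1-\sum_{u\in f}\pi(u|f)x_u\Big), \tag{9}$$

where $C=\Lambda(y)+p(\bar\nu-\sigma)|E|/(10N)$.

*Part (b).* There is $\zeta>0$ such that it is NP-hard, given a cubic graph on $n$ vertices and a number $k$, to distinguish vertex cover number at most $k$ from at least $k+\zeta n$ (Alimonti & Kann, 2000; Arora et al., 1998). Use unit prices. Then $N=5n/2$ and $C$ is a constant.

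The function $G$ is affine in each state's action distribution, so a deterministic policy minimizes it. For such a policy, $G$ counts the chosen vertices and the edges that point to an unchosen endpoint. Adding those endpoints gives a cover, and every cover is realized by a policy. Hence $\min G$ is the vertex cover number.

Choose $p$ so that the error in (9) is at most $p\sigma\zeta/100$, and set

$$j=\gamma\Big(C+\frac{p\sigma}{10N}\big(k+\zeta n/3\big)-m\Big).$$

In the first case, (8) gives $J^\star\le j$. In the second, $W\le\epsilon$ implies $J\ge j+\gamma\big(p\sigma\zeta/60-\omega(\epsilon)\big)$. This exceeds $j+\epsilon$ for small $\epsilon$.

*Part (a).* Use a single edge $f=\{u,v\}$ with $\tau_u=1/4$ and $\tau_v=1/2$. Let $w=\pi(v|f)$. Then

$$\min_{x_u,x_v}G=1-(\tfrac34-w)_+-(w-\tfrac12)_+.$$

This has global minimum $1/4$, minimum $1/2$ over $w\ge5/8$, and value $3/4$ at $w=5/8$. So for small $p$, every minimizer of $\Lambda(\bar V)$ over $\{w\ge5/8\}$ has $w>5/8$. Its value exceeds the global minimum by at least $p\sigma/150$.

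Fix the policy at the working states and vary $x_*$. As a function of $\bar V_c$, the term $J/\beta=\gamma(\Lambda(\bar V)-\bar V_c)/\beta$ strictly decreases, while $W$ strictly increases. For large $\beta$ they cross in $[m,m+|d|/4]$. The minimum of $F_\beta$ over $x_*$ is attained at the crossing, and it is a strictly increasing function of $\Lambda(\bar V)$.

A minimizer of $F_\beta$ over $\{w\ge5/8\}$ therefore has $w>5/8$ and $W=J/\beta\le1/\beta$. It is a local minimizer over all policies, and it is not global. By (8), it has $J\ge J^\star+\gamma\big(p\sigma/150-\omega(1/\beta)\big)$. This proves the claim for large $\beta$. □

### C.3 Proof of Theorem 2(c) and (d)

Given an inverter network, create one working state $g_i$ per variable.

- Action 0 probes the uniform distribution on $g_{j(i)},g_{k(i)}$.
- Action 1 is constant, with value $y+e+p(\bar\nu-\sigma\theta_i,0)$.

Let $x_i=\pi(1|g_i)$. Then $V(g_i)=y+x_ie+O(p)$, so (6) gives

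$$Q^{1/2}(g_i,1)-Q^{1/2}(g_i,0)=\frac{p\sigma}{2}\Big(\frac{x_j+x_k}{2}-\theta_i\Big)+o(p). \tag{10}$$

*Part (c).* Take $\epsilon$ smaller than $p^2$, than $|d|/4$, and than both numbers $|\psi(0,m\pm|d|/10)-b|$. Let $(\pi,\alpha)$ be an $\epsilon$-rest point. At the balancing state, $Q^\alpha(\cdot,1)-Q^\alpha(\cdot,0)=(2\alpha-1)|d|$.

If $x_*\le1/4$, then (7) gives $\bar V_c\ge m+|d|/10$. Hence $W\ge\epsilon$ and $\alpha\le1/3$. The balancing state then loses at least $\frac34\cdot\frac{|d|}3>\epsilon$ against its best action, contradicting (R1). The case $x_*\ge3/4$ is symmetric.

So both actions there have probability above $1/4$, and (R1) yields $|2\alpha-1|\le4\epsilon/|d|=O(p^2)$. Thus (10) also holds for $Q^\alpha$.

Under either premise of (4), the action that (4) requires is better by at least $p\sigma/32$, for small $p$. By (R1), the other action has probability at most $32\epsilon/(p\sigma)\le1/8$. So $x$ solves the network, and Lemma 1 applies.

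*Part (d).* Use the ring, and let $Y_i=\log\frac{x_i}{1-x_i}$. Update (3) subtracts $\eta_k$ times (10) from $Y_i$. If $|Y_{i-1}|\ge4$, then $|x_{i-1}-\frac12|\ge0.48$. For small $p$, Lemma 2 therefore applies with $h_k=0.3\,\eta_kp\sigma$, from any start with $(-1)^iY_i>24$.

Every iterate then has some $x_i\ge5/8$, so it does not solve the ring. By the argument for (c), it violates (R1) with $\alpha=1/2$. Non-convergence is the last claim of Lemma 2. □

### C.4 Proof of Corollary 1

Make only the probes uncertain. A probe now has loss 1 and cost 0. It moves to $\mu$ with any probability in $[(1-\rho)p,(1+\rho)p]$, and otherwise to the absorbing state of value $(0,1)$. For $p\le1/2$, all probabilities are within a factor $1\pm\rho$ of nominal.

The reward adversary takes the largest probability and the cost adversary takes the smallest. Since $\psi(0,v)=\gamma v$, the probe has value

$$\Big(1-\gamma+\gamma(1+\rho)pV_r(\mu),\ \ \gamma-\gamma(1-\rho)p\big(1-V_c(\mu)\big)\Big).$$

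This is (5) with $y=(1-\gamma,\gamma)$, $\kappa_r=\gamma(1+\rho)$ and $\kappa_c=\gamma(1-\rho)$. The rest of Sections C.1–C.3 applies unchanged. □

### C.5 Proof of Theorem 3

We use two types of state, $A$ and $B$, which compare actions by $C^1$ functions $\phi_A,\phi_B$ with nonvanishing gradients. Suppose each type $T$ has an operating point with data $y_T,K_T$, and a vector $e_T$ with $y_T+e_T\in(0,1)^2$ and $\phi_T(y_T+e_T)=\phi_T(y_T)$. Suppose also that

$$\sigma_A:=-\nabla\phi_A(y_A)\cdot K_Ae_B>0,\qquad\sigma_B:=\nabla\phi_B(y_B)\cdot K_Be_A>0. \tag{11}$$

For each variable $i$ of an inverter network, create states $A_i$ and $B_i$.

- Action 0 of $A_i$ probes the uniform distribution on $B_{j(i)},B_{k(i)}$.
- Action 0 of $B_i$ probes $A_i$.
- Action 1 of a state of type $T$ is constant, with value $y_T+e_T+pt\,\nabla\phi_T(y_T+e_T)$ for a scalar $t$.

Let $x_i'$ and $x_i$ be the probabilities of action 1 at $A_i$ and $B_i$. The values of these states are $y_A+x_i'e_A+O(p)$ and $y_B+x_ie_B+O(p)$. By (5) and a first-order expansion, the scalars $t$ can be chosen so that the score of action 1 minus that of action 0 is

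$$p\sigma_A\big(\tfrac12(x_j+x_k)-\theta_i\big)+o(p)\ \text{ at }A_i,\qquad-p\sigma_B\big(x_i'-\tfrac12\big)+o(p)\ \text{ at }B_i.$$

Take $\epsilon\le p^2$ and argue as in Section C.3. At a rest point, $x_i'$ obeys the conclusions of (4). Also $x_i'\ge7/8$ forces $x_i\ge7/8$, and $x_i'\le1/8$ forces $x_i\le1/8$. So $x$ solves the network. It remains to arrange (11).

*Part (a).* Take $\phi_A=\phi_B=\phi$. Let $\lambda_T>0$ be the exchange rate at $y_T$, and let $\kappa_T$ be the slope of $\psi$ at operating point $T$. The level curve of $\phi$ through $y_T$ has tangent $(\lambda_T,-1)$, and

$$\nabla\phi(y_B)\cdot K_B(\lambda_A,-1)=\partial_r\phi(y_B)\,(\gamma\lambda_A-\kappa_B\lambda_B).$$

The same formula holds with $A$ and $B$ exchanged.

If $\psi$ is not additive, use the operating point of Lemma 3 for both types. If $\psi$ is additive, every $y\in(0,1)^2$ comes from an operating point with slope $\gamma$, and we choose two with $\lambda_A\ne\lambda_B$. In either case both expressions are nonzero. Let $e_A,e_B$ be sufficiently short chords of the two level curves. Each can point to either side, and we choose the sides that give the signs in (11).

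*Part (b).* Set $b=\psi(0,\frac12)$. Use operating points $(\frac12,0,v_A)$ and $(\frac12,0,v_B)$ with $v_B<\frac12<v_A$ and $\kappa_A>0$. They exist because $\psi(0,\cdot)$ is Lipschitz and strictly increasing.

Take $\phi_A=q_c$, $\phi_B=q_r$, $e_A=(d,0)$ and $e_B=(0,-d)$ for small $d>0$. Then $\sigma_A=\kappa_Ad$ and $\sigma_B=\gamma d$, so (11) holds. For small $p$, every policy has $V_c\ge b+\epsilon$ at states of type $A$ and $V_c\le b-\epsilon$ at states of type $B$. At a state-wise rest point, $Q^{\alpha(s)}$ is therefore within $\epsilon\le p^2$ of $\phi_A$ or $\phi_B$, respectively. This error is absorbed in the $o(p)$ terms. □

## D PROOF OF THEOREM 4

**Construction.** Let $n$ be the least integer with $\delta:=\gamma^n\le1/32$. Then $\delta>\gamma/32$, so $\epsilon\le\delta\gamma/1000$. Include two absorbing states of zero cost: a sink with loss 0, and a state with loss 1. Given an inverter network, add the following states.

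- **A balancing state.** Action 0 has loss 0 and cost 1, and leads to the sink. Action 1 has loss 1 and cost 0, and leads to the other absorbing state. Their values are $(0,1)$ and $(1,0)$. Let $x_*$ be the probability of action 1.
- **A selector $u_i$ for each variable.** Its two actions have loss 0 and cost 1. They lead to $g_{j(i)}$ and $g_{k(i)}$.
- **A gate $g_i$ for each variable.** Action 0 has loss 0 and cost 1, and leads to the sink. Action 1, taken with probability $x_i$, reaches $u_i$ in $n$ steps. Each of these steps has cost 0 and loss $1-\delta\gamma\theta_i/(1-\delta)$.
- **An entry state for each gate and each selector.** It reaches that state in $n$ steps of zero loss and cost.

The initial distribution is uniform on the balancing state and the entry states.

Entry states have $V_c\le\delta$, and the balancing state has $V_c=1-x_*$. So the constraint is simply $x_*\ge1/2$. Setting $x_*=1/2$ and all $x_i=0$ is optimal for every network, so supplying this policy gives no help.

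Each selector has $V_c(u_i)=1$ and $V_r(u_i)=\gamma I_i$, where $I_i$ is the policy's average of $V_r(g_j)$ and $V_r(g_k)$. Action 1 of $g_i$ therefore has value $\big(1-\delta+\delta\gamma(I_i-\theta_i),\ \delta\big)$, and

$$x_i-\tfrac1{16}\le V_r(g_i)\le x_i. \tag{12}$$

Let $D_*$ and $D_i$ denote $Q^\alpha(\cdot,1)-Q^\alpha(\cdot,0)$ at the balancing state and at $g_i$. Then

$$D_*=2\alpha-1,\qquad D_i=(1-\delta)D_*+\alpha\delta\gamma(I_i-\theta_i). \tag{13}$$

*Proof of (a).* Let $(\pi,\alpha)$ be an $\epsilon$-rest point. If $x_*\le1/4$, then $W\ge1/4$, so $\alpha\le1/3$, and (R1) fails at the balancing state. The case $x_*\ge3/4$ is symmetric. Hence (R1) gives $|D_*|\le4\epsilon$, and in particular $\alpha\ge1/3$.

At $u_i$, condition (R1) gives $I_i\le\min\{V_r(g_j),V_r(g_k)\}+3\epsilon/\gamma$. Together with (12), this yields $|I_i-\min\{x_j,x_k\}|\le1/16$.

Under either premise of (4), equation (13) now shows that the required action is better by at least $\delta\gamma/48-4\epsilon\ge\delta\gamma/60$. The other action has probability at most $60\epsilon/(\delta\gamma)<1/8$. So $x$ solves the network, and Lemma 1 applies.

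*Proof of (b).* Use the ring. Let $z_*$ and $z_i$ be the logits of $x_*$ and $x_i$. Start with $z_*\in(0,1)$ and $(-1)^iz_i>26$ for $i=0,\dots,6$. These policies form an open set and are strictly feasible.

If $x_*<1/4$, then $W>1/4\ge J/\beta$, so $\alpha_k=0$ and $z_*$ increases by $\eta_k$. If $x_*>1/2$, then $W<0$, so $\alpha_k=1$ and $z_*$ decreases by $\eta_k$. Every step moves $z_*$ by at most 1. Therefore $|z_*|\le1+\ln3<2.1$ at all times.

Put $Y_i=z_i-(1-\delta)z_*$. By (13),

$$Y_i(k+1)=Y_i(k)-\eta_k\alpha_k\delta\gamma\big(V_r(g_{i-1})-\tfrac12\big).$$

If $Y_i\ge4$, then $z_i\ge1.9$, so $x_i>0.869$ and $V_r(g_i)>0.8$ by (12). If $Y_i\le-4$, then $V_r(g_i)\le x_i<0.14$. So Lemma 2 applies with $h_k=\eta_k\alpha_k\delta\gamma/2$.

At every iterate, three gates therefore have $x_i>5/8$ and $V_r(g_i)>0.8$. Such a policy does not solve the ring, so by the proof of (a) it is not an $\epsilon$-rest point for any $\alpha$.

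There are 15 initial states, so $J^\star=1/30$. If $W\le\epsilon$, then $x_*\ge\frac12-\epsilon$, and

$$J-J^\star\ge\frac{2.4\,\delta-\epsilon}{15}\ge\frac\delta7\ge\frac{\gamma}{224}.$$

Finally, boundedness of $z_*$ means that the partial sums of $\eta_k(2\alpha_k-1)$ are bounded. If $\sum\eta_k=\infty$, it follows that $\sum h_k=\infty$. By Lemma 2, every $x_i$ then exceeds $0.86$ infinitely often and falls below $0.14$ infinitely often. □
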